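# Simulated Tempering in the Infinite Switch Limit: a Convexity Argument and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We re-examine the large deviation argument by which Martinsson, Lu, Leimkuhler and Vanden-Eijnden justify infinitely fast switching in simulated tempering (ST). Their main theorem asserts that, for underdamped Langevin dynamics, the rate functional of the empirical measure increases with the switching rate at every measure. We show that this is false as stated, so that no proof at full strength exists, and we prove a corrected version in a few lines. The rate functional is a supremum of affine functions of the switching rate. It follows that the asserted inequality holds for fast enough switching at every measure whose temperature variable is out of conditional equilibrium, and that the opposite inequality holds at every other measure. For overdamped dynamics on a torus, a short comparison of ground states gives the original statement for all measures. Two examples delimit these results: a measure at which the inequality is strictly reversed, for every non-constant potential; and an observable for which infinite switching loses to finite switching by an arbitrarily large factor in variance.

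## 1. Introduction

A Langevin trajectory at low temperature spends most of its time near a few minima of the potential, and its time averages converge slowly. Simulated tempering [2] addresses this difficulty by letting the temperature evolve with the physical variables, so that barriers can be crossed while the system is hot. Replica exchange pursues the same goal with several copies of the system. In either method one must decide how quickly the temperature should change.

Dupuis and collaborators [3, 4] proposed to settle this question by comparing the Donsker–Varadhan rate functionals of the empirical measure, a larger functional indicating faster convergence. For replica exchange with reversible dynamics, they showed that the functional increases with the swapping rate and identified its limit. Lu and Vanden-Eijnden [5] and You *et al.* [6] carried the argument over to ST with overdamped dynamics. These proofs rely on the explicit expression of a reversible rate functional as a Dirichlet form [7].

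Martinsson *et al.* [1] consider ST with underdamped dynamics, which is not reversible. Let $\alpha$ be the time scale of the temperature and $I_\alpha$ the rate functional. Their main theorem [1, Sec. 2.2] states that
$$
I_\alpha(\mu)\ge I_{\alpha'}(\mu)\qquad\text{whenever }\alpha<\alpha'. \tag{1}
$$
It is deduced from a three-term formula for $I_\alpha$, under an integrability condition on the density of $\mu$. Our purpose is to replace that derivation by a simpler one, which also shows that the statement has to be changed. The results are the following:

- We give the correct form of (1) for all probability measures. Call $\mu$ *equilibrated* if the conditional law of the temperature, given the physical variables, is the equilibrium one. If $\mu$ is not equilibrated, then (1) holds for small $\alpha,\alpha'$, and $I_\alpha(\mu)\to\infty$ as $\alpha\to0$. If $\mu$ is equilibrated, the opposite inequality holds. The proof uses no density, no adjoint and no explicit formula for $I_\alpha$.

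- For overdamped dynamics on a torus we prove (1) for all measures. The monotonicity is known in this case [5, 6]; the proof given here bypasses the Dirichlet form representation.

- **For the dynamics of [1], statement (1) is false.** It fails for every pair $\alpha<\alpha'$ at the measure obtained from equilibrium by changing the variance of the momenta.

- The failure is not peculiar to this measure of efficiency. At low friction, infinite switching can also increase the asymptotic variance of a function of the position.

Sec. 2.1 fixes the setting, and Sec. 2.2 contains the corrected theorem and its proof. Sec. 2.3 treats overdamped dynamics, and Sec. 2.4 computes the limit at equilibrated measures. The counterexamples are in Sec. 3, followed by some remarks in Sec. 4.

## 2. The Rate Functional in the Infinite Switch Limit

### 2.1. Continuous and Discrete Formulations

We write $b$ for the variable reciprocal temperature, called $\beta_c$ in [1]. A linear change of $(q,p)$ and a rescaling of $\alpha$ set the mass and the physical temperature to one. The position $q$ lies in $\mathbb R^d$ or a flat torus, and $p\in\mathbb R^d$. The variable $b$ lies either in an interval $[b_-,b_+]$ or on a ladder $b_-=b_1<\dots<b_M=b_+$, where $0<b_-<b_+$.

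The weight $\omega(b)$ is smooth and positive. The potential $V\ge0$ is smooth and non-constant, with $\int(1+V+|\nabla V|^2)e^{-b_-V}dq<\infty$. The extended Gibbs measure $\varrho\propto\omega(b)e^{-|p|^2/2-bV(q)}$ has marginal and conditional densities
$$
\bar\varrho(q,p)\propto e^{-|p|^2/2-\bar V(q)},\qquad \pi_q(b)=\omega(b)e^{-bV(q)+\bar V(q)},
$$
where $\bar V=-\log\int\omega(b)e^{-bV}db$. On the ladder, integrals in $b$ are sums. We put $\langle u\rangle=\int u\,\pi_q\,db$ and $\bar b=\langle b\rangle$, so that $\nabla\bar V=\bar b\nabla V$.

The generator of ST is $\mathcal L_\alpha=\mathcal L^S+\mathcal L^H+\alpha^{-1}\mathcal L^T$, where
$$
\mathcal L^S=\gamma(\Delta_p-p\cdot\nabla_p),\qquad \mathcal L^H=p\cdot\nabla_q-b\nabla V\cdot\nabla_p,
$$
and $\gamma>0$ is the friction. The temperature performs a reflected diffusion on the interval, or Metropolis jumps on the ladder:
$$
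\mathcal L^Tu=\pi_q^{-1}\partial_b(\pi_q\partial_bu),\qquad\text{or}\qquad (\mathcal L^Tu)_i=\sum_{j=i\pm1}\min(1,\pi_j/\pi_i)(u_j-u_i).
$$
Here the index $i$ denotes evaluation at $b_i$. In [1, Eqs. (12), (18)] the drift of $b$ is printed with the opposite sign and no boundary condition is given. Our conventions make $\varrho$ invariant and $\mathcal L^T$ symmetric, as required there. The infinite switch dynamics has generator
$$
\bar{\mathcal L}=\mathcal L^S+p\cdot\nabla_q-\nabla\bar V\cdot\nabla_p .
$$

A *test function* is a smooth, compactly supported $u(q,p,b)$, with $\partial_bu=0$ at $b_\pm$ in the case of the interval. The rate functional is
$$
I_\alpha(\mu)=\sup_u\int-e^{-u}\mathcal L_\alpha e^u\,d\mu, \tag{2}
$$
and $\bar I$ is defined in the same way from $\bar{\mathcal L}$. We write $I_\infty$ for the functional with frozen temperature, $\alpha^{-1}=0$. Our statements about rate functionals concern (2) directly, so the large deviation principle itself is not needed.

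In [1, Eq. (17)], $g=e^u$ ranges over functions $g\ge1$ in $C_b^\infty$. With the same boundary condition, this gives the same supremum whenever $|p|+V+|\nabla V|$ is $\mu$-integrable: cut off $\log g$ in $(q,p)$ and use dominated convergence. All the measures in our counterexamples have this property.

We need two elementary facts about the temperature dynamics. The first concerns
$$
\Gamma(u)=e^{-u}\mathcal L^Te^u-\mathcal L^Tu .
$$
This equals $|\partial_bu|^2$ on the interval. On the ladder it equals $\sum_{j=i\pm1}\min(1,\pi_j/\pi_i)\,(e^{u_j-u_i}-1-(u_j-u_i))$. For every test function, therefore,
$$
\Gamma(u)\ge0,\qquad \sup\Gamma(\varepsilon u)=O(\varepsilon^2)\quad(\varepsilon\to0). \tag{3}
$$

The second concerns equilibrated measures, that is, those of the form $\mu=\bar\mu(dq\,dp)\,\pi_q(b)\,db$:
$$
\mu\text{ is equilibrated}\iff\int\mathcal L^Tu\,d\mu=0\ \text{ for all test functions }u. \tag{4}
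$$
One direction follows from $\langle\mathcal L^Tu\rangle=0$. For the other, take a smooth compactly supported $\phi$ and solve $\mathcal L^Tu=\phi-\langle\phi\rangle$ by
$$
\pi_q\,\partial_bu=\int_{b_-}^b(\phi-\langle\phi\rangle)\,\pi_q\,db',\qquad u|_{b=b_-}=0. \tag{5}
$$
This $u$ is a test function. Hence $\int\phi\,d\mu=\int\langle\phi\rangle\,d\mu$ for every $\phi$, which says that $\mu$ is equilibrated. On the ladder, (5) is replaced by $\min(\pi_i,\pi_{i+1})(u_{i+1}-u_i)=\sum_{j\le i}(\phi_j-\langle\phi\rangle)\pi_j$. The solution is then a uniform limit of test functions, which suffices because $\mathcal L^T$ is bounded.

### 2.2. Dependence on the Switching Rate

We can now state the corrected theorem. *For every probability measure $\mu$, in either formulation, the following hold.*

**(i)** *If $\mu$ is not equilibrated, then $I_\alpha(\mu)\to\infty$ as $\alpha\to0$, and there is $\alpha_*(\mu)>0$ such that (1) holds whenever $\alpha<\alpha'\le\alpha_*(\mu)$.*

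**(ii)** *If $\mu$ is equilibrated, then $I_\alpha(\mu)\le I_{\alpha'}(\mu)$ whenever $\alpha<\alpha'$.*

**(iii)** *For a given $\alpha$, (1) holds for all $\alpha'>\alpha$ if and only if $I_\alpha(\mu)\ge I_\infty(\mu)$.*

To prove this, put $\kappa=1/\alpha$ and read (2) as a supremum of straight lines:
$$
\Phi(\kappa):=I_{1/\kappa}(\mu)=\sup_u\,[P(u)+\kappa Q(u)],\qquad Q(u)=-\int\big(\mathcal L^Tu+\Gamma(u)\big)\,d\mu,
$$
where $P(u)$ is finite and independent of $\kappa$. Thus $\Phi$ is convex, and in particular
$$
\Phi(\kappa')\le\max\{\Phi(\kappa_0),\Phi(\kappa)\}\qquad\text{for }0\le\kappa_0\le\kappa'\le\kappa. \tag{6}
$$

If $\mu$ is equilibrated, every slope $Q(u)$ is nonpositive by (3) and (4). So $\Phi$ is nonincreasing, which is (ii).

Otherwise, (4) provides a $u$ with $\int\mathcal L^Tu\,d\mu<0$. By (3), $Q(\varepsilon u)>0$ for small $\varepsilon>0$, and this one rising line forces $\Phi(\kappa)\to\infty$. If $\Phi\equiv\infty$, (i) is trivial. If $\Phi(\kappa_0)<\infty$ for some $\kappa_0$, choose $\kappa_*>\kappa_0$ such that $\Phi\ge\Phi(\kappa_0)$ on $[\kappa_*,\infty)$. Then (6) gives $\Phi(\kappa')\le\Phi(\kappa)$ for $\kappa_*\le\kappa'\le\kappa$, which is (i).

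In (iii), sufficiency is (6) with $\kappa_0=0$. For necessity, let $\kappa'\to0$ in $P(u)+\kappa'Q(u)\le\Phi(\kappa)$ and take the supremum over $u$. This completes the proof. ∎

Note that the physical dynamics entered only through the intercepts $P(u)$, whose form played no role. The proof therefore applies unchanged to other thermostats.

### 2.3. Overdamped Dynamics

In this subsection only, we remove the momentum and take
$$
\mathcal L_\alpha=\Delta_q-b\nabla V\cdot\nabla_q+\alpha^{-1}\mathcal L^T,
$$
with $q$ on a torus. *Then (1) holds for every probability measure and every pair $\alpha<\alpha'$.*

We use the classical ground state theorem. For smooth $W$, the operator $\mathcal L_\alpha+W$ is symmetric in $L^2(\varrho)$. Its largest eigenvalue $\lambda_\alpha$ is the maximum of its Rayleigh quotient, and it has a smooth, strictly positive eigenfunction satisfying the boundary condition. On the ladder the same holds for Lipschitz $W$ and jump rates, with a $C^2$ eigenfunction.

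Given a test function $u$, set $W=-e^{-u}\mathcal L_{\alpha'}e^u$. Then $e^u$ is a positive eigenfunction of $\mathcal L_{\alpha'}+W$ with eigenvalue zero. It cannot be orthogonal to the ground state, so $\lambda_{\alpha'}=0$. Since $\mathcal L^T$ is negative semidefinite, $\lambda_\alpha\le\lambda_{\alpha'}=0$. The ground state $h$ of $\mathcal L_\alpha+W$ thus satisfies, at every point,
$$
-\frac{\mathcal L_\alpha h}{h}=W-\lambda_\alpha\ \ge\ -e^{-u}\mathcal L_{\alpha'}e^u .
$$
The function $\log h$ is a test function, or on the ladder a $C^2$ limit of test functions. Integrating against $\mu$ and taking the supremum over $u$ gives (1). ∎

This argument is the eigenvalue side of the Donsker–Varadhan duality [8], although it does not invoke that duality.

### 2.4. The Limit at Equilibrated Measures

We return to underdamped dynamics. By (i), only equilibrated measures can keep a finite rate as $\alpha\to0$, in analogy with [4]. Here we identify the limit for smooth densities and show that the inequality in (ii) can be strict.

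*Let $d\mu=f(q,p)\,d\varrho$ be a probability measure with $f$ smooth and positive, and put*
$$
G=-(b-\bar b)\,\nabla V\cdot\nabla_p\log f,\qquad N=\int G^2d\mu .
$$
*If $\bar I(\bar\mu)<\infty$ and $0<N<\infty$, then for all $0<\alpha<\alpha'<\infty$,*
$$
\bar I(\bar\mu)<I_\alpha(\mu)<I_{\alpha'}(\mu)\le\bar I(\bar\mu)+\tfrac14cN\alpha'. \tag{7}
$$

Here $c$ is the constant, independent of $q$, in the Poincaré inequality
$$
\langle v^2\rangle\le c\,\langle\Gamma(v)\rangle\qquad\text{if }\langle v\rangle=0. \tag{8}
$$
To verify (8), let $c_\omega=\max\omega/\min\omega$. Since $V\ge0$, we have $\pi_q(b)\le c_\omega\pi_q(s)$ for $s\le b$. By Cauchy–Schwarz,
$$
\langle v^2\rangle\le\langle(v-v|_{b_-})^2\rangle\le(b_+-b_-)\int\pi_q(b)\int_{b_-}^b|\partial_sv|^2\,ds\,db\le c_\omega(b_+-b_-)^2\langle\Gamma(v)\rangle .
$$
On the ladder the same steps give $c=c_\omega M^2$, because $e^x+e^{-x}-2\ge x^2$ implies $\langle\Gamma(v)\rangle\ge\sum_i\min(\pi_i,\pi_{i+1})(v_{i+1}-v_i)^2$.

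Turning to (7), write a test function as $u=w+v$, where $w=\langle u\rangle$ and $\langle v\rangle=0$. Both pieces are test functions, and they can be chosen independently. Since $\pi_q$ does not depend on $p$, we have $\langle\nabla_pv\rangle=0$ and $\langle\mathcal L^Sv\rangle=0$. Also $\Gamma(u)=\Gamma(v)$. Hence
$$
\langle e^{-u}\mathcal L_\alpha e^u\rangle=e^{-w}\bar{\mathcal L}e^w+\big\langle\mathcal L^Hv+\gamma|\nabla_pv|^2+\alpha^{-1}\Gamma(v)\big\rangle .
$$
The operator $\mathcal L^H$ is antisymmetric in $L^2(\varrho)$, and $\mathcal L^Hf-Gf$ does not depend on $b$. Therefore
$$
-\int\mathcal L^Hv\,d\mu=\int v\,\mathcal L^Hf\,d\varrho=\int Gv\,d\mu .
$$
Taking the suprema over $w$ and $v$ separately gives $I_\alpha(\mu)=\bar I(\bar\mu)+R(1/\alpha)$, where
$$
R(\kappa)=\sup_{\langle v\rangle=0}\int\big(Gv-\gamma|\nabla_pv|^2-\kappa\,\Gamma(v)\big)\,d\mu .
$$

By (8) and the inequality $Gv-\kappa v^2/c\le cG^2/(4\kappa)$, we have $R(\kappa)\le cN/(4\kappa)$. Since $N>0$, some test function $u$ has $\int Gu\,d\mu>0$. As $\langle G\rangle=0$, the choice $v=\varepsilon(u-\langle u\rangle)$ gives the value $\varepsilon\int Gu\,d\mu+O(\varepsilon^2)$, so $R(\kappa)>0$.

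Thus $R$ is finite, convex and positive on $(0,\infty)$, and it tends to zero at infinity. Such a function is strictly decreasing, which proves (7). ∎

## 3. Counterexamples

### 3.1. Momenta at the Wrong Temperature

For $\theta>0$ with $\theta\ne1$, consider the probability measure
$$
d\mu_\theta\propto\omega(b)\,e^{-|p|^2/(2\theta)-bV(q)}\,dq\,dp\,db .
$$
*For every $V$, $\omega$ and $\gamma$ allowed in Sec. 2.1, in either formulation,*
$$
I_\alpha(\mu_\theta)<I_{\alpha'}(\mu_\theta)<\infty\qquad\text{for all }0<\alpha<\alpha'<\infty. \tag{9}
$$

It suffices to check the hypotheses of (7). The density is $f=\theta^{-d/2}e^{(1-1/\theta)|p|^2/2}$, so
$$
N=\frac{(\theta-1)^2}{\theta}\int(b-\bar b)^2|\nabla V|^2\,d\varrho\in(0,\infty).
$$
Next, put $\xi=(\theta-1)(\gamma p/\theta-\nabla\bar V)$. Integration by parts gives $-\int\bar{\mathcal L}w\,d\bar\mu_\theta=\int\xi\cdot\nabla_pw\,d\bar\mu_\theta$, and hence
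$$
\bar I(\bar\mu_\theta)=\sup_w\int\big(\xi\cdot\nabla_pw-\gamma|\nabla_pw|^2\big)\,d\bar\mu_\theta\le\frac1{4\gamma}\int|\xi|^2\,d\bar\mu_\theta<\infty .
$$
This proves (9). ∎

Moreover, $\int|\nabla_p\sqrt f|^2d\varrho=d(\theta-1)^2/(4\theta)$ is finite, so $\mu_\theta$ satisfies the integrability condition of [1]. Hence (9) contradicts the theorem stated there, already for the harmonic oscillator.

#### 3.1.1. Non-uniformity of the Threshold

Excluding the equilibrated measures does not rescue (1). Let $d\nu=\phi(b)\,d\varrho$ be a probability measure with $\phi$ smooth, positive and non-constant. It is invariant under $\mathcal L^S+\mathcal L^H$, so its intercepts satisfy $P(u)\le0$. Its slopes satisfy $Q(u)\le\frac14\int|\partial_b\log\phi|^2d\nu$ on the interval and $Q(u)\le2$ on the ladder. Thus $I_\alpha(\nu)<\infty$.

The measure $\mu^s=(1-s)\mu_\theta+s\nu$ is not equilibrated for $0<s\le1$. The function $s\mapsto I_\alpha(\mu^s)$ is a supremum of affine functions and is finite at both ends of $[0,1]$, so it is continuous there. For any fixed $\alpha<\alpha'$, (9) therefore persists at $\mu^s$ for small $s>0$. In particular, the threshold $\alpha_*$ in (i) cannot be chosen independently of $\mu$.

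#### 3.1.2. Comparison with the Three-Term Formula

To locate the error in [1], take the continuous formulation and let $d\mu=f\,d\varrho$, where $\log f$ is a test function up to a constant. Substituting $u=\frac12\log f+w$ in (2) and integrating by parts gives
$$
I_\alpha(\mu)=\gamma\int|\nabla_p\sqrt f|^2d\varrho+\frac1\alpha\int|\partial_b\sqrt f|^2d\varrho+K_\alpha,
$$
$$
K_\alpha=\sup_w\int\Big(-\mathcal L^Hw-\gamma|\nabla_pw|^2-\frac1\alpha|\partial_bw|^2\Big)\,d\mu .
$$
This is an instance of the known decomposition into symmetric and antisymmetric parts [9, 10]. Apart from a numerical factor in the tempering term, Eq. (25) of [1] is this formula with $K_\infty$ in place of $K_\alpha$. The last term of the supremum is missing there, and it works against (1).

Since $K_\alpha\ge0$, (iii) shows that (1) does hold for all $\alpha'>\alpha$ as soon as $\alpha^{-1}\int|\partial_b\sqrt f|^2d\varrho\ge K_\infty$.

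### 3.2. Particle on a Circle at Low Friction

One might still hope that infinite switching is optimal for averages of functions of $q$, which are the quantities computed in practice. To test this, take $q$ on a circle and use the continuous formulation. For the stationary process $X_t$ and a mean-zero observable $A$, define the seminorm $\sigma_\alpha$ by
$$
\sigma_\alpha(A)^2=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big(\int_0^TA(X_t)\,dt\Big)^2 .
$$
Let $\sigma_0$ be the same quantity for the infinite switch dynamics. We choose
$$
A(q)=e^{\bar V}\big(e^{-\bar V}(V')^3\big)'=3(V')^2V''-\bar b\,(V')^4,
$$
which has mean zero. *There are constants $c_1,c_2>0$, independent of $\alpha$ and $\gamma$, such that*
$$
\sigma_0(A)^2\ge\frac{c_1}\gamma,\qquad \sigma_\alpha(A)^2\le c_2\Big(\gamma+\alpha+\frac1\alpha\Big). \tag{10}
$$
For fixed $\alpha$, the ratio $\sigma_0(A)/\sigma_\alpha(A)$ thus diverges as $\gamma\to0$.

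#### 3.2.1. Infinite Switching

The first bound reflects the familiar slow diffusion of energy at low friction [11]. We use the following result [12, Theorem 2.2]. For Langevin dynamics with a smooth potential on a torus, the inverse of the generator preserves the class of smooth mean-zero functions that grow at most polynomially together with all their derivatives.

Let $\psi$ be the solution of $-\bar{\mathcal L}\psi=A$ in this class. Itô's formula gives $\sigma_0(A)^2=2\gamma\int(\partial_p\psi)^2d\bar\varrho$. The Hamiltonian part of $\bar{\mathcal L}$ annihilates $H=p^2/2+\bar V$, so integration by parts yields
$$
\gamma\int p\,\partial_p\psi\,d\bar\varrho=\int AH\,d\bar\varrho=-\int\bar b\,(V')^4d\bar\varrho .
$$
Cauchy–Schwarz gives the first bound in (10), with $c_1=2\big(\int\bar b\,(V')^4d\bar\varrho\big)^2>0$.

#### 3.2.2. Finite Switching

For the second bound we use forward and backward martingales, following Lyons and Zheng [13]. With norms in $L^2(\varrho)$, put
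$$
\mathcal S=\mathcal L^S+\alpha^{-1}\mathcal L^T,\qquad\mathcal E(\phi)=\gamma\|\partial_p\phi\|^2+\alpha^{-1}\|\partial_b\phi\|^2 .
$$
If $\phi$ is smooth, polynomial in $p$ and satisfies the boundary condition, then
$$
\sigma_\alpha\big((\mathcal S\pm\mathcal L^H)\phi\big)^2=2\mathcal E(\phi). \tag{11}
$$
With the plus sign, this is Itô's formula. The minus sign follows because the stationary path law is invariant under time reversal combined with $p\to-p$.

To check this invariance, put $U=bV-\log\omega$. It is clear when $U\equiv0$. By the Girsanov and Itô formulas, the general path law has log-density
$$
-\tfrac12\big(U(X_0)+U(X_T)\big)-\frac1{2\gamma}\int_0^T\partial_qU\circ dp
$$
relative to that case, up to a constant and integrals of functions of $(q,b)$ against time and boundary local time. Each of these terms is invariant.

Now fix a smooth, strictly increasing $\chi(b)$ with $\chi'(b_\pm)=0$, so that $\langle(b-\bar b)\chi\rangle>0$. Define
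$$
u=p\,\varphi(q,b),\qquad\varphi=(V')^3-3V'V''\,\frac{\chi-\langle\chi\rangle}{\langle(b-\bar b)\chi\rangle}.
$$
Then $\langle\varphi\rangle=(V')^3$ and $\langle(b-\bar b)\varphi\rangle=-3V'V''$. Since $\partial_q\pi_q=-(b-\bar b)V'\pi_q$, it follows that
$$
\langle\partial_q\varphi\rangle=\langle\varphi\rangle'+V'\langle(b-\bar b)\varphi\rangle=0,\qquad\langle\mathcal L^Hu\rangle=-V'\langle b\varphi\rangle=A .
$$
Consequently $r=A-\mathcal L^Hu$ has the form $r_0+(p^2-1)r_2$, where $r_0,r_2$ are smooth functions of $(q,b)$ with $\langle r_0\rangle=\langle r_2\rangle=0$. Neither $u$ nor $r$ depends on $\alpha$ or $\gamma$.

For each $q$, solve the one-dimensional Neumann problems
$$
\alpha^{-1}\mathcal L^Tw_0=r_0,\qquad(\alpha^{-1}\mathcal L^T-2\gamma)w_2=r_2 .
$$
The first is solved by (5), and we normalize it by $\langle w_0\rangle=0$. The second is coercive, and averaging it gives $\langle w_2\rangle=0$. Both solutions are smooth in $(q,b)$.

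Since $\mathcal L^S(p^2-1)=-2\gamma(p^2-1)$, the function $w=w_0+(p^2-1)w_2$ satisfies $\mathcal Sw=r$. By (8),
$$
\mathcal E(w)=-\int wr\,d\varrho\le\sqrt{c\alpha\,\mathcal E(w)}\,\|r\|,\qquad\text{so}\qquad\mathcal E(w)\le c\alpha\|r\|^2 .
$$
Finally,
$$
A=\mathcal Sw+\mathcal L^Hu=\tfrac12(\mathcal S+\mathcal L^H)(w+u)+\tfrac12(\mathcal S-\mathcal L^H)(w-u).
$$
By (11), the triangle inequality and the parallelogram law,
$$
\sigma_\alpha(A)^2\le2\mathcal E(u)+2\mathcal E(w)\le2\gamma\|\partial_pu\|^2+2\alpha^{-1}\|\partial_bu\|^2+2c\alpha\|r\|^2 .
$$
This completes the proof of (10). ∎

## 4. Concluding remarks

The effect of the switching rate can be read from the signs of the slopes in the variational definition of the rate functional. Fast switching suppresses every fluctuation in which the temperature leaves its conditional equilibrium, and this is the part of the theorem of [1] that survives. With inertia, the remaining fluctuations never become more costly, and some become strictly cheaper. Unrestricted monotonicity holds for overdamped dynamics but not for the underdamped dynamics of [1].

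These results leave intact the invariant measure of the infinite switch equations and the estimators that [1] builds on it. They are also compatible with the numerical gains reported there. What they rule out is the optimality of infinite switching for all underdamped systems: at finite $\alpha$ the temperature variable acts as a second thermostat, and averaging removes it.

## References

[1] A. Martinsson, J. Lu, B. Leimkuhler and E. Vanden-Eijnden. Simulated tempering method in the infinite switch limit with adaptive weight learning. arXiv:1809.05066, 2018. Equation numbers refer to the arXiv version.

[2] E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.*, 19:451–458, 1992.

[3] N. Plattner, J. D. Doll, P. Dupuis, H. Wang, Y. Liu and J. E. Gubernatis. An infinite swapping approach to the rare-event sampling problem. *J. Chem. Phys.*, 135:134111, 2011.

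[4] P. Dupuis, Y. Liu, N. Plattner and J. D. Doll. On the infinite swapping limit for parallel tempering. *Multiscale Model. Simul.*, 10:986–1022, 2012.

[5] J. Lu and E. Vanden-Eijnden. Methodological and computational aspects of parallel tempering methods in the infinite swapping limit. arXiv:1712.06947, 2017.

[6] Z. You, L. Li, J. Lu and H. Ge. Integrated tempering enhanced sampling method as the infinite switching limit of simulated tempering. arXiv:1806.00725, 2018.

[7] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28:1–47, 1975.

[8] M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Nat. Acad. Sci. USA*, 72:780–783, 1975.

[9] T. Bodineau and R. Lefevere. Large deviations of lattice Hamiltonian dynamics coupled to stochastic thermostats. *J. Stat. Phys.*, 133:1–27, 2008.

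[10] G. Ferré and G. Stoltz. Large deviations of empirical measures of diffusions in weighted topologies. *Electron. J. Probab.*, 25, 2020. arXiv:1906.09411.

[11] M. Hairer and G. A. Pavliotis. From ballistic to diffusive behavior in periodic potentials. *J. Stat. Phys.*, 131:175–202, 2008.

[12] B. Leimkuhler, C. Matthews and G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.*, 36:13–79, 2016. Theorem number as in arXiv:1308.5814, where the result is credited to Talay and Kopec.

[13] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271, 1988.
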